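\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\title{A counting argument for the state dimension\\
of Roesser models of convolutional layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pauli, Gramlich and Allg\"ower gave an explicit Roesser realization of a 2-D
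convolutional layer. They proved that it is minimal if the layer has equally
many input and output channels and the corner coefficient $K[r_1,r_2]$ of its
kernel is invertible. We give simpler proofs of both statements, without
transfer functions or Hankel matrices. The realization is verified by
unrolling one recursion. Minimality follows because a homogeneous linear
system with more unknowns than equations has a nonzero solution. The counting
argument also gives lower bounds, not always tight, for arbitrary N-D kernels
and for models with continuous nonlinear, position-dependent updates.
\end{abstract}

\section{Introduction and main result}

We begin with the two statements to be proved. Their proofs, in
Section~\ref{sec:proofs}, use no result from the literature.

A 2-D convolutional layer has a bias $b\in\bbR^{\cout}$ and kernel
coefficients $K[t_1,t_2]\in\bbR^{\cout\times\cin}$. It sends an image
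$u:\bbN_0^2\to\bbR^{\cin}$, extended by zero to negative indices, to the image
\begin{equation}\label{eq:conv}
 y[i_1,i_2]=b+\sum_{t_1=0}^{r_1}\sum_{t_2=0}^{r_2}
 K[t_1,t_2]\,u[i_1-t_1,i_2-t_2].
\end{equation}
To apply methods from control theory, one would like to generate $y$ by a
Roesser model
\begin{equation}\label{eq:roesser}
 \begin{bmatrix}x_1[i_1+1,i_2]\\x_2[i_1,i_2+1]\\y[i_1,i_2]-g\end{bmatrix}
 =\begin{bmatrix}A_{11}&A_{12}&B_1\\A_{21}&A_{22}&B_2\\C_1&C_2&D\end{bmatrix}
 \begin{bmatrix}x_1[i_1,i_2]\\x_2[i_1,i_2]\\u[i_1,i_2]\end{bmatrix},
 \qquad
 \begin{aligned}x_1[0,i_2]&=0,\\x_2[i_1,0]&=0,\end{aligned}
\end{equation}
with as few states as possible. The following model is due to
\citet[Theorem~1]{pauli2024state}.

\begin{theorem}\label{thm:real}
The layer \eqref{eq:conv} is realized by \eqref{eq:roesser} with state
dimensions $n_1=\cout r_1$ and $n_2=\cin r_2$, and with
\begin{equation}\label{eq:real}
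\begin{gathered}
 \begin{bmatrix}A_{12}&B_1\\C_2&D\end{bmatrix}
 =\begin{bmatrix}K[r_1,r_2]&\cdots&K[r_1,0]\\
 \vdots&&\vdots\\K[0,r_2]&\cdots&K[0,0]\end{bmatrix},\\[4pt]
 \begin{bmatrix}A_{11}\\C_1\end{bmatrix}
 =\begin{bmatrix}0\\I_{n_1}\end{bmatrix},\qquad
 \begin{bmatrix}A_{22}&B_2\end{bmatrix}
 =\begin{bmatrix}0&I_{n_2}\end{bmatrix},\qquad A_{21}=0,\qquad g=b.
\end{gathered}
\end{equation}
\end{theorem}

The last sentence of the next theorem is their minimality result
\citep[Theorem~2]{pauli2024state}.

\begin{theorem}\label{thm:min}
Let $K[r_1,r_2]$ have full column rank. Then the dimensions $m_1,m_2$ of the
states $x_1,x_2$ in any realization \eqref{eq:roesser} of \eqref{eq:conv}
satisfy
\[
 m_1\ge\cin r_1\qquad\text{and}\qquad m_2\ge\cin r_2 .
\]
In particular, if $\cin=\cout$ and $K[r_1,r_2]$ is invertible, no realization
has fewer than the $\cout r_1+\cin r_2$ states of \eqref{eq:real}.
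\end{theorem}

The idea is that, if $m_1$ is too small, some nonzero image on a long strip of
width $r_1$ leaves no trace in the states that cross the edge of the strip.
The convolution, however, carries the last nonzero pixel of that image across
the edge.

\section{Related work and background}

The model \eqref{eq:roesser} goes back to \citet{roesser1975}, and
\citet{gramlich2023} brought it into the analysis of convolutional networks.
For a single channel, \eqref{eq:real} is essentially the minimal realization
of \citet{varoufakis1987}. The multichannel version has since been quoted and
used for estimating and prescribing Lipschitz constants
\citep{pauli2024lipschitz,pauli2024lipkernel}.

The closest work is that of \citet{pauli2024state}. They verify
\eqref{eq:real} by taking $z$-transforms, inverting a block triangular matrix
and evaluating two resolvents. For minimality, they expand the transfer matrix
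of an arbitrary realization in a Neumann series, compare homogeneous terms and
set $z_1=z_2=1$. They then find the rank of a block Hankel matrix, factored
into an observability and a controllability matrix. Alternatively, one can fix
one variable of the transfer matrix and invoke the theorem that the McMillan
degree of a square 1-D system is at least the degree of its determinant
\citep[see][]{vaidyanathan2007}. That route also bounds $m_1$ and $m_2$
separately when $\cin=\cout$, but it needs both the transfer matrix and a
result of realization theory. Our proof needs neither. It makes no reduction
to a 1-D system and no computation with the matrices of the competing model.

The ingredients are familiar. Inputs that lead to the same state must have the
same future output, a principle basic to realization theory
\citep{nerode1958,forney2011}. Counting the data that cross a cut is a
standard source of lower bounds in computation \citep{thompson1979,hong1981}.
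Choosing a last nonzero pixel is the usual leading-term argument for products
of polynomials. Our contribution is to combine these on a long strip. For
Theorem~\ref{thm:real}, we turn into a proof the informal description of the
states as stored pixels and partial sums given by
\citet[Section~5.2]{pauli2024state}. These are the textbook direct and
transposed forms of a finite impulse response filter.

Section~\ref{sec:problem} fixes the terminology and Section~\ref{sec:proofs}
contains the two proofs. Section~\ref{sec:general}, which is not needed for
them, extends the lower bound.

\medskip\noindent\textbf{Notation:}
Bold letters are multi-indices, for example $\bi=(i_1,i_2)$ and
$\br=(r_1,r_2)$, and $e_k$ is the $k$-th unit vector. Inequalities between
multi-indices hold entrywise. The symbol $\col$ stacks vectors from top to
bottom. Blocks of size zero are allowed, so $r_1$ or $r_2$ may vanish.

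\section{Problem statement}\label{sec:problem}

In \eqref{eq:roesser}, the state $x_k[\bi]$ is zero if $i_k=0$. Otherwise it
is a linear function of the states and the input at $\bi-e_k$. By induction on
$i_1+i_2$, all states are uniquely determined by $u$ and depend linearly on
it.

\begin{definition}[Realization]
A model \eqref{eq:roesser}, with arbitrary real matrices of compatible sizes,
is a \emph{realization} of the layer if its output equals \eqref{eq:conv} for
every $u$. It is \emph{minimal} if no realization has a smaller total state
dimension.
\end{definition}

Taking $u=0$ shows that $g=b$ in every realization. Nothing else is assumed
about the models in Theorem~\ref{thm:min}; in particular, $A_{21}$ need not
vanish.

\section{Proofs for Theorem \ref{thm:real} and Theorem \ref{thm:min}}
\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:real}]
The update of $x_2$ appends the current pixel and drops the top block. Since
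$x_2[i_1,0]=0$, this gives
\[
 \col(x_2[\bi],u[\bi])=\col(u[i_1,i_2-r_2],\dots,u[i_1,i_2]).
\]
Write $\col(x_1[\bi+e_1],\,y[\bi]-b)=\col(s_{r_1}[\bi],\dots,s_0[\bi])$ with
blocks in $\bbR^{\cout}$. The first and third rows of \eqref{eq:roesser} then
read
\[
 s_t[i_1,i_2]=\sum_{t_2=0}^{r_2}K[t,t_2]\,u[i_1,i_2-t_2]
 +s_{t+1}[i_1-1,i_2],\qquad 0\le t\le r_1,
\]
where the last term is absent if $t=r_1$ or $i_1=0$. Unrolling this from
$s_0[\bi]=y[\bi]-b$ produces the terms of \eqref{eq:conv} with
$t_1\le\min(r_1,i_1)$. The other terms vanish by zero padding.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
Suppose that $m_1<\cin r_1$, and take an integer $N$ so large that
$m_1(N+r_2)<\cin r_1N$. An input supported in the strip
$0\le i_1<r_1$, $0\le i_2<N$ has $\cin r_1N$ free entries. The conditions
\begin{equation}\label{eq:cut}
 x_1[r_1,i_2]=0,\qquad 0\le i_2<N+r_2,
\end{equation}
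are only $m_1(N+r_2)$ homogeneous linear equations in these entries. Hence
they have a solution $u\ne0$.

For this $u$, consider the region
$Q=\{\bi : i_1\ge r_1,\ 0\le i_2<N+r_2\}$. The input is zero on $Q$. So are
the states entering $Q$, namely $x_1[r_1,i_2]$ by \eqref{eq:cut} and
$x_2[i_1,0]$ by the initial condition. By \eqref{eq:roesser} and induction on
$i_1+i_2$, both states vanish throughout $Q$. Thus $y=g=b$ on $Q$.

Now choose $\bj$ with $u[\bj]\ne0$ and $j_1+j_2$ maximal. Then
$\bj+\br\in Q$. By maximality, $u[\bj+\br-\bt]=0$ for every $\bt\ne\br$ in
the sum \eqref{eq:conv}. Therefore
\[
 0=y[\bj+\br]-b=K[\br]\,u[\bj],
\]
which contradicts the full column rank of $K[\br]$. Hence $m_1\ge\cin r_1$.
Exchanging the two coordinates gives $m_2\ge\cin r_2$. For $\cin=\cout$, these
two bounds are $n_1$ and $n_2$.
\end{proof}

\section{General convolutions and examples}\label{sec:general}

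The proof of Theorem~\ref{thm:min} never used that the matrices in
\eqref{eq:roesser} are the same at every pixel. Linearity can be dropped as
well, at the price of one topological fact.

\subsection{N-D convolutions and nonlinear models}

Consider the layer $y[\bi]=b+\sum_{0\le\bt\le\br}K[\bt]u[\bi-\bt]$ on
$\bbN_0^d$, with zero padding and any numbers of channels. We allow models of
the form
\begin{equation}\label{eq:nonlinear}
 x_k[\bi+e_k]=f_{k,\bi}(x[\bi],u[\bi])\quad(1\le k\le d),\qquad
 y[\bi]=h_{\bi}(x[\bi],u[\bi]).
\end{equation}
Here $x=\col(x_1,\dots,x_d)$ with $x_k[\bi]\in\bbR^{m_k}$, and the values
$x_k[\bi]$ with $i_k=0$ are fixed independently of $u$.

\begin{proposition}\label{prop:general}
If \eqref{eq:nonlinear} produces the output of the layer for every input and
all $f_{k,\bi}$ are continuous, then $m_k\ge r_k\rank K[\br]$ for
$k=1,\dots,d$.
\end{proposition}

\begin{proof}
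By symmetry, take $k=1$. Let $V$ be a complement of $\ker K[\br]$, so that
$\rho:=\dim V=\rank K[\br]$. For $N\ge1$, put
\begin{align*}
 P&=\{\bi\in\bbN_0^d : i_1<r_1,\ i_l<N\text{ for }l\ge2\},\\
 Q&=\{\bi\in\bbN_0^d : i_1\ge r_1,\ i_l<N+r_l\text{ for }l\ge2\}.
\end{align*}
For a $V$-valued input $u$ supported in $P$, let $\Phi(u)$ list the states
$x_1[\bi]$ with $\bi\in Q$ and $i_1=r_1$. The map $\Phi$ is continuous.

Suppose that $\Phi(u)=\Phi(u')$ with $u\ne u'$. The two trajectories have the
same input on $Q$ and the same states entering $Q$. By induction on the
coordinate sum, their states and outputs agree on $Q$. But if $\bj$ has
maximal coordinate sum subject to $u[\bj]\ne u'[\bj]$, the outputs at
$\bj+\br\in Q$ differ by $K[\br](u[\bj]-u'[\bj])\ne0$. So $\Phi$ is injective.

A continuous injection $\bbR^p\to\bbR^q$ exists only if $p\le q$, by
invariance of domain \citep[Theorem~2B.3]{hatcher2002}. Hence
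\[
 \rho\,r_1N^{d-1}\le m_1\prod_{l=2}^d(N+r_l).
\]
Divide by $N^{d-1}$ and let $N\to\infty$.
\end{proof}

Thus, for $\cin=\cout$ and invertible $K[r_1,r_2]$, the realization
\eqref{eq:real} is minimal even among the continuous models
\eqref{eq:nonlinear}.

\subsection{2-D convolutions}

The first example shows the count for a small kernel. The second shows that
the bound need not be attained when the numbers of channels differ.

\begin{example}[$3\times3$ kernel]
Let $\cin=\cout=1$, $\br=(2,2)$ and $K[2,2]\ne0$. If $m_1\le1$, we may take
$N=3$. The strip has six pixels, whereas \eqref{eq:cut} consists of at most
five equations. Hence $m_1\ge2$, and likewise $m_2\ge2$.
\end{example}

\begin{example}[Unequal numbers of channels]
Let $\cin=1$, $\cout=3$ and
\[
 y[\bi]=\col(u[\bi-e_1],\,u[\bi-e_2],\,u[\bi-e_1-e_2]).
\]
Theorem~\ref{thm:min} gives $m_1+m_2\ge2$. However, for inputs with
$u[1,1]=0$, the output $y[1,1]=C_1x_1[1,1]+C_2x_2[1,1]$ ranges over all of
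$\bbR^3$. Every realization \eqref{eq:roesser} therefore has $m_1+m_2\ge3$.
\end{example}

\section{Conclusion}

Both main theorems of \citet{pauli2024state} follow directly from the Roesser
recursion. Unrolling it verifies the realization. Comparing the pixels in a
strip with the states that cross its edge proves minimality when
$\cin=\cout$ and $K[r_1,r_2]$ is invertible. For other kernels the same count
gives a lower bound, but we have not determined the minimal state dimension in
general.

\end{document}
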